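\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Impossibility Results for Random Assignment\\ without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BM2001} proved that \emph{strategyproofness}, \emph{ordinal efficiency}, and \emph{symmetry} conflict when $n\geq 4$ objects are assigned to $n$ agents, and \citet{MS2020} weakened strategyproofness to \emph{upper} and \emph{lower invariance}.
We strengthen their theorem by replacing symmetry with conditions that only ask certain probabilities to be positive.
Consider any upper invariant, lower invariant, ordinally efficient mechanism on the domain of all strict preferences.
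First, for $n\geq 4$, there is a profile at which two agents have the same preferences, but only one of them has any chance of receiving some object.
For $n\geq 5$, this happens at a profile where all agents agree, and some set of objects has probability at least $1/2$ for one agent and $0$ for another.
Second, for $n\geq 6$, there is a profile where all agents agree and one of them has no chance at all of receiving the best object.
Hence, for $n\geq 6$, no such mechanism approximates symmetry, envy-freeness, or the equal division lower bound within any positive factor.
All of these results remain true if ordinal efficiency is weakened to the absence of profitable bilateral trades.
\end{abstract}

\section{Model}

There are $n$ \emph{agents}, who form the set $N$, and $n$ \emph{objects}, which form the set $M$.
Agent $i$ reports a strict \emph{preference order} $P_i$ on $M$, and every strict order is admissible.
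For a \emph{profile} $\bm P=(P_i)_{i\in N}$, we write $P_A$ for the reports of the agents in $A\subseteq N$ and $P_{-i}$ for the reports of everyone but $i$.
A profile is \emph{unanimous} if all reports coincide.
An \emph{upper set} of $P_i$ consists of its $t$ highest ranked objects, for some $0\leq t\leq n$.

An \emph{assignment} is a nonnegative matrix $x=(x_{i,o})_{i\in N,o\in M}$ whose rows and columns sum to one, where $x_{i,o}$ is the probability that $i$ receives $o$.
For $S\subseteq M$, put $x_{i,S}=\sum_{o\in S}x_{i,o}$.
We say that $i$ \emph{holds} $o$ if $x_{i,o}>0$.
A \emph{mechanism} $\varphi$ selects an assignment $\varphi(\bm P)$ for each profile $\bm P$.

\section{Properties of Mechanisms}

\subsection{Efficiency Properties}

\begin{definition}[Ordinal Efficiency]
An assignment $y$ \emph{dominates} $x$ at $\bm P$ if $y\neq x$ and $y_{i,S}\geq x_{i,S}$ for every agent $i$ and every upper set $S$ of $P_i$.
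A mechanism $\varphi$ is \emph{ordinally efficient} if $\varphi(\bm P)$ is never dominated at $\bm P$.
\end{definition}

\begin{definition}[Pairwise Efficiency]
Agents $i$ and $j$ \emph{can trade} if $i$ holds an object $o$ and $j$ holds an object $o'$ such that $P_i:o'\succ o$ and $P_j:o\succ o'$.
A mechanism is \emph{pairwise efficient} if it never selects an assignment in which two agents can trade.
\end{definition}

If two agents can trade, then exchanging small equal shares of the two objects yields a dominating assignment.
Ordinal efficiency therefore implies pairwise efficiency.

\subsection{Incentive Properties}

\begin{definition}[Strategyproofness]
$\varphi$ is \emph{strategyproof} if $\varphi_{i,S}(P_i,P_{-i})\geq\varphi_{i,S}(P_i',P_{-i})$ for all $i$, $P_i$, $P_i'$, $P_{-i}$, and all upper sets $S$ of $P_i$.
\end{definition}

\begin{definition}[Upper and Lower Invariance]
Let one agent swap two consecutively ranked objects while the other reports stay fixed.
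$\varphi$ is \emph{upper invariant} if such a swap never changes this agent's probability for an object ranked above the pair.
It is \emph{lower invariant} if such a swap never changes this agent's probability for an object ranked below the pair.
\end{definition}

\subsection{Fairness Properties}

\begin{definition}[Symmetry]
$\varphi$ is \emph{symmetric} if, at every profile, agents with the same report receive each object with the same probability.
\end{definition}

\begin{definition}[Support Symmetry]
$\varphi$ is \emph{support symmetric} if, at every profile, agents with the same report hold the same objects.
\end{definition}

\begin{definition}[Top Access]
$\varphi$ satisfies \emph{top access} if, at every unanimous profile, every agent holds the common first choice.
\end{definition}

Symmetry implies support symmetry.
Support symmetry implies top access, because every object is held by someone.
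The two weaker properties allow the probabilities of identical agents to differ by an arbitrarily large factor.

\section{Prior Results}

Our starting point is the following pair of theorems.

\begin{theorem*}[Theorem 2 in \citealp{BM2001}]
If $n\geq 4$, then strategyproofness, ordinal efficiency, and symmetry are incompatible.
\end{theorem*}

\begin{theorem*}[Theorem 1 in \citealp{MS2020}]
If $n\geq 4$, then upper invariance, lower invariance, ordinal efficiency, and symmetry are incompatible.
\end{theorem*}

The second theorem contains the first, since strategyproof mechanisms are upper and lower invariant \citep{MS2021}.
It was also proved by \citet{CY2020}.
Other refinements restrict the preference domain \citep{K2013} or relax efficiency in a model with outside options \citep{M2016,BE2026}, but they keep symmetry or a stronger condition.
\citet{N2017} changed the fairness axiom: he showed that strategyproofness and ordinal efficiency conflict with weak envy-freeness, and also with the equal division lower bound.

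Limits on randomization that do not presuppose fairness are known for special classes of mechanisms.
\citet{HP2022} studied lotteries over serial dictatorships and found that sets of priority orders which differ only in three consecutive positions are maximal for ordinal efficiency.
\citet{HMA2026} characterized the strategyproof, neutral, non-bossy, and boundedly invariant mechanisms that satisfy a stronger efficiency notion; these randomize between two agents at a time.
Our results need none of these additional assumptions.

We use the invariance axioms through the next lemma, which expresses the \emph{upper-contour strategyproofness} of \citet{CY2020}.

\begin{lemma}
\label{LEM:F}
If $\varphi$ is upper and lower invariant, then there are numbers $F_i(S;P_{-i})$ such that $\varphi_{i,S}(P_i,P_{-i})=F_i(S;P_{-i})$ whenever $S$ is an upper set of $P_i$.
\end{lemma}
\begin{proof}
Any two orders with upper set $S$ are connected by swaps of consecutive objects, each of which takes place inside $S$ or inside $M\setminus S$.
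Swaps of the first kind preserve $\varphi_{i,M\setminus S}$ by lower invariance.
Swaps of the second kind preserve $\varphi_{i,S}$ by upper invariance.
\end{proof}

We omit $P_{-i}$ when it is clear from the context.

\section{Impossibility Results without Symmetry}

The two theorems above are proved by using symmetry to compute the assignment at a sequence of profiles.
They leave open whether efficiency and incentives can be reconciled by a lottery that is biased but excludes nobody.
Without symmetry, the assignments are no longer determined, so we first derive a decomposition that holds for all the mechanisms in question.
We then apply it to support symmetry and to top access.

\subsection{A Decomposition of Assignment Probabilities}

Throughout this subsection, $n\geq 4$ and $\varphi$ is upper invariant, lower invariant, and pairwise efficient.

Enumerate the objects in any way as $o_1,\ldots,o_n$, and let $O_t=\{o_1,\ldots,o_t\}$.
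An order is \emph{$r$-regular} if it ranks the objects of $O_r$ first, in any order, and continues with $o_{r+1}\succ\ldots\succ o_n$.
An $r$-regular order is also $t$-regular for $t\geq r$.

Suppose that each agent $j$ in a set $J$ has two designated reports $P_j^0$ and $P_j^1$, and that the remaining reports are fixed.
The \emph{mixed difference} of a function $g$ of the reports is
\[
\Delta_J\, g=\sum_{K\subseteq J}(-1)^{|K|}\,g\bigl(P_K^1,P_{J\setminus K}^0\bigr).
\]
It is zero if $g$ does not depend on the report of some member of $J$.
Such sums are a classical tool in the study of budget balance \citep{W1980}.
Here they show that $F_i$ is a sum of terms that each involve few agents, a conclusion similar in spirit to the decomposition of voting schemes by \citet{G1977}.

\begin{lemma}
\label{LEM:DIFF}
Let $2\leq r\leq n-1$, $i\in N$, and $\emptyset\neq S\subseteq O_r$, and let $J\subseteq N\setminus\{i\}$ have $r$ members.
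If the designated reports of the agents in $J$ and the fixed reports of the agents outside $J\cup\{i\}$ are $r$-regular, then $\Delta_J F_i(S)=0$.
\end{lemma}
\begin{proof}
Let $i$ report an order that ranks the objects of $S$ first and $o_n$ next, so that $\varphi_{i,S}=F_i(S)$.
For $t\leq n-1$, define the $t$-regular order
\[
R^t:\ o_t\succ o_{t-1}\succ\ldots\succ o_1\succ o_{t+1}\succ\ldots\succ o_n .
\]
Let $L\subseteq N\setminus\{i\}$ have $t\geq r$ members.
Call $P_{-i}$ \emph{layered with core $L$} if the following two conditions hold:
\begin{itemize}
\item The agents in $L$ report $t$-regular orders.
\item There are integers $t=t_0<t_1<\ldots<t_q=n-1$, where $q=0$ is allowed, and a partition of $N\setminus(L\cup\{i\})$ into groups $G_1,\ldots,G_q$, such that $G_h$ has $t_h-t_{h-1}$ members and they all report $R^{t_h}$.
\end{itemize}

\begin{description}
\item[Step I.]
\emph{At a layered profile, $i$ holds only objects in $S\cup\{o_n\}$.}
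If $i$ held any other object $o$, then some other agent would hold $o_n$.
That agent ranks $o_n$ last, whereas $i$ prefers $o_n$ to $o$, so the two could trade.

\item[Step II.]
\emph{At a layered profile, no member of $G_h$ holds an object in $O_{t_{h-1}}$.}
We use downward induction on $h$.
Suppose that $m\in G_h$ holds $o\in O_{t_{h-1}}$.
The set $O_{t_h}\setminus O_{t_{h-1}}$ contains exactly $|G_h|$ objects, so one of them, $o'$, is held by an agent $j\notin G_h$.
By Step I, $j\neq i$, and by the induction hypothesis, $j$ is not in a group with a larger index.
Thus, $j$ belongs to $L$ or to a group with a smaller index.
Its report is then $t_{h-1}$-regular, so it prefers $o$ to $o'$.
Since $m$ prefers $o'$ to $o$, the two can trade, a contradiction.

\item[Step III.]
By Step II, the objects in $O_t$ are held only by agents in $L\cup\{i\}$.
Together with Step I and Lemma \ref{LEM:F}, this gives
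\begin{equation}
\label{EQ:LAYER}
F_i(S;P_{-i})=t-\sum_{\ell\in L}F_\ell(O_t;P_{-\ell})
\end{equation}
at every layered profile with core $L$.

\item[Step IV.]
We prove the following claim by induction on $t=|L|\geq r$:
\emph{if $P_{-i}$ is layered with core $L\supseteq J$, and all members of $L$ report $r$-regular orders, then $\Delta_JF_i(S)=0$.}

Give each agent in $L\setminus J$ two designated reports, its present one and $R^t$.
Every combination of designated reports of the agents in $L$ yields a layered profile with core $L$.
Each term on the right side of (\ref{EQ:LAYER}) is independent of the report of some member of $L$.
Hence
\[
0=\Delta_LF_i(S)=\sum_{K\subseteq L\setminus J}(-1)^{|K|}D_K ,
\]
where $D_K$ is the value of $\Delta_JF_i(S)$ after the agents in $K$ have switched to $R^t$.
If $K\neq\emptyset$, then the profiles that enter $D_K$ are also layered with the smaller core $L\setminus K$, where $K$ forms a new first group.
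So $D_K=0$ by the induction hypothesis.
(For $t=r$, there is no such $K$.)
It follows that $D_\emptyset=0$, as claimed.
\end{description}
The lemma is the case $L=N\setminus\{i\}$ of the claim.
\end{proof}

For the object that an agent likes least within $O_r$, the terms of the decomposition can be chosen nonnegative.
This will allow us to carry positive probabilities from one profile to another.

\begin{lemma}
\label{LEM:LAST}
Let $2\leq r\leq n-1$, $o\in O_r$, and $m\in N$.
There are numbers $v_m^o(P_A)\geq 0$, indexed by sets $A\subseteq N\setminus\{m\}$ of $r-1$ agents and their $r$-regular reports, such that
\[
\varphi_{m,o}(\bm P)=\sum_{A\subseteq N\setminus\{m\},\ |A|=r-1}v_m^o(P_A)
\]
whenever all reports are $r$-regular and $m$ ranks $o$ last within $O_r$.
Moreover, $v_m^o(P_A)=0$ if some member of $A$ ranks $o$ first.
\end{lemma}
\begin{proof}
At these profiles, $\varphi_{m,o}(\bm P)$ equals
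\[
g(P_{-m})=F_m(O_r;P_{-m})-F_m(O_r\setminus\{o\};P_{-m}).
\]
We first show that $g=0$ if at most $r-2$ agents other than $m$ have a first choice different from $o$.
Suppose that $m$ holds $o$.
An agent with first choice $o$ cannot hold an object in $O_r\setminus\{o\}$, because it could trade with $m$.
These $r-1$ objects are therefore shared by $m$ and at most $r-2$ others.
Then $m$ holds nothing else, a contradiction.

Now fix an $r$-regular order $Q$ with first choice $o$.
For $B\subseteq N\setminus\{m\}$, let $g_B$ be the value of $g$ when the agents in $B$ report as in $\bm P$ and the remaining agents in $N\setminus\{m\}$ report $Q$.
We have just seen that $g_B=0$ for $|B|\leq r-2$.
By inclusion--exclusion,
\[
g(P_{-m})=\sum_{A\subseteq N\setminus\{m\}}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}g_B .
\]
For $|A|\geq r$, the inner sum is a signed sum of mixed differences over $r$ agents, so it vanishes by Lemma \ref{LEM:DIFF}.
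It also vanishes for $|A|\leq r-2$, and it equals $g_A$ for $|A|=r-1$.
Put $v_m^o(P_A)=g_A$.
This number is a probability and depends only on $A$ and $P_A$.
By the first part of the proof, it is zero if some member of $A$ ranks $o$ first.
\end{proof}

We spell out the case $r=2$.
Take any order $Q:a\succ b\succ\ldots$, and let $Q'$ arise from it by swapping $a$ and $b$.
For $A\subseteq N$, let $\bm P^A$ be the profile at which the agents in $A$ report $Q$ and all others report $Q'$.
The unanimous profiles among these are $\bm U=\bm P^N$ and $\bm U'=\bm P^\emptyset$.
By Lemma \ref{LEM:LAST}, there are nonnegative weights $\pi$ and $\pi'$ on the ordered pairs of distinct agents such that
\begin{align}
\varphi_{m,b}(\bm P^A)&=\sum_{j\in A\setminus\{m\}}\pi(j,m) &&\text{for } m\in A,\label{EQ:PI}\\
\varphi_{m,a}(\bm P^A)&=\sum_{j\notin A\cup\{m\}}\pi'(j,m) &&\text{for } m\notin A.\label{EQ:PIPRIME}
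\end{align}
Let $\Gamma$ be the graph on $N$ whose edges are the pairs $\{j,m\}$ of positive \emph{weight} $\pi(j,m)+\pi(m,j)$.
Define $\Gamma'$ from $\pi'$ in the same way.

\begin{lemma}
\label{LEM:GRAPH}
The weights and graphs have the following properties:
\begin{enumerate}
\item The edges of $\Gamma$ have total weight one, and $\varphi_{j,a}(\bm U)=\sum_{m\neq j}\pi(j,m)$ for every agent $j$.
Hence, $\varphi_{j,\{a,b\}}(\bm U)$ is the total weight of the edges of $\Gamma$ at $j$.
The same holds for $\Gamma'$, $\pi'$, and $\bm U'$, with $a$ and $b$ interchanged.
\item Every edge of $\Gamma$ meets every edge of $\Gamma'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing (\ref{EQ:PI}) over all agents at $\bm U$ shows that the total weight is one.
At $\bm P^{N\setminus\{j\}}$, agent $j$ does not hold $a$ by (\ref{EQ:PIPRIME}).
By Lemma \ref{LEM:F}, its probability for $b$ is therefore $\varphi_{j,\{a,b\}}(\bm U)$.
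By (\ref{EQ:PI}), the other agents' total share of $b$ is the weight of the edges that avoid $j$.
So $\varphi_{j,\{a,b\}}(\bm U)$ is the weight of the edges at $j$.
Subtracting $\varphi_{j,b}(\bm U)=\sum_{m\neq j}\pi(m,j)$ gives the formula for $\varphi_{j,a}(\bm U)$.
The argument for $\Gamma'$ is the same.

Suppose that an edge $A$ of $\Gamma$ is disjoint from an edge $A'$ of $\Gamma'$.
At $\bm P^A$, a member of $A$ holds $b$ by (\ref{EQ:PI}), and a member of $A'$ holds $a$ by (\ref{EQ:PIPRIME}).
These two agents can trade, a contradiction.
\end{proof}

This last trade is the one by which \citet{BM2001} showed that Random Serial Dictatorship is not ordinally efficient.

\subsection{An Impossibility Result with Support Symmetry}

\begin{theorem}
\label{THM:SUPPORT}
If $n\geq 4$, then upper invariance, lower invariance, pairwise efficiency, and support symmetry are incompatible.
\end{theorem}
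\begin{proof}
Suppose that $\varphi$ has all four properties, and fix an agent $j$.
At $\bm U$, support symmetry implies that $j$ holds every object, so $\varphi_{j,\{a,b\}}(\bm U)<1$.
By Lemma \ref{LEM:GRAPH}, some edge of $\Gamma$ avoids $j$.
By (\ref{EQ:PI}), some agent other than $j$ then holds $b$ at $\bm P^{N\setminus\{j\}}$, and by support symmetry all of them do.
Using (\ref{EQ:PI}) again, we find that every agent $m\neq j$ has a neighbor in $\Gamma$ other than $j$.
As $j$ was arbitrary, every agent has at least two neighbors in $\Gamma$.
The same is true in $\Gamma'$.

Take an edge $\{k,\ell\}$ of $\Gamma'$ and two further agents $p$ and $q$.
Every edge of $\Gamma$ meets $\{k,\ell\}$, so both $p$ and $q$ have exactly the neighbors $k$ and $\ell$ in $\Gamma$.
An edge of $\Gamma'$ that contains $k$ must meet both $\{\ell,p\}$ and $\{\ell,q\}$, so it is $\{k,\ell\}$.
Thus, $k$ has only one neighbor in $\Gamma'$, a contradiction.
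\end{proof}

Theorem \ref{THM:SUPPORT} implies Theorem 1 of \citet{MS2020} for every $n\geq 4$, and it weakens both the fairness and the efficiency axiom.
With a fifth agent, the violation of fairness must occur at a unanimous profile, and it must be large.

\begin{theorem}
\label{THM:CONCENTRATION}
Let $n\geq 5$, and let $\varphi$ be upper invariant, lower invariant, and pairwise efficient.
For every order $Q:a\succ b\succ\ldots$, with $\bm U$, $\bm U'$, and $\bm P^A$ as above, the following hold:
\begin{enumerate}
\item At $\bm U$, some two agents together receive at least half of the supply of $\{a,b\}$.
\item Either at most four agents hold $a$ or $b$ at one of the profiles $\bm U$ and $\bm U'$, or there is an agent $z$ with $\varphi_{z,\{a,b\}}(\bm P^A)=1$ for all $A\subseteq N$.
\item At $\bm U$ or at $\bm U'$, there are agents $i,j$ and a set $S$ of objects with $\varphi_{i,S}\geq 1/2$ and $\varphi_{j,S}=0$.
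\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, take an edge $\{k,\ell\}$ of $\Gamma'$.
It meets all edges of $\Gamma$, so $\varphi_{k,\{a,b\}}(\bm U)+\varphi_{\ell,\{a,b\}}(\bm U)\geq 1$ by Lemma \ref{LEM:GRAPH}.

For the second statement, suppose that the first alternative fails.
Then each of $\Gamma$ and $\Gamma'$ has at least five non-isolated vertices.
If $\Gamma$ had two disjoint edges, all edges of $\Gamma'$ would lie within their four endpoints.
So any two edges of $\Gamma$ meet.
As $\Gamma$ is not a triangle, it is a star with at least four edges; call its center $z$.
A pair that meets all these edges must contain $z$, so every edge of $\Gamma'$ contains $z$ as well.
Thus, $F_z(\{a,b\})=1$ at both $\bm U$ and $\bm U'$.
By Lemma \ref{LEM:DIFF} with $r=2$, the change in $F_z(\{a,b\})$ when an agent $j\neq z$ switches from $Q$ to $Q'$ is a number $d_j$ that does not depend on who else has switched.
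Starting from $\bm U$ shows that each $d_j\leq 0$, and comparing $\bm U$ with $\bm U'$ shows that $\sum_{j\neq z} d_j=0$.
Hence all $d_j$ are zero, which gives the second alternative.

For the third statement, consider the two alternatives in turn.
In the first, take $S=\{a,b\}$: at most four agents share two units, and a fifth gets nothing.
In the second, take $S=M\setminus\{a,b\}$: agent $z$ gets nothing, and the other $n-1$ agents share $n-2$ units.
\end{proof}

Under equal division, two agents receive only the fraction $2/n$ of the supply of $\{a,b\}$.
So for $n\geq 5$, these mechanisms cannot divide the objects equally at even one unanimous profile.

\subsection{An Impossibility Result with Top Access}

The second alternative in Theorem \ref{THM:CONCENTRATION} still allows every agent a chance of receiving the best object.
Our main result shows that, with six or more agents, this chance cannot be offered at all unanimous profiles.

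\begin{theorem}
\label{THM:TOP}
If $n\geq 6$, then upper invariance, lower invariance, pairwise efficiency, and top access are incompatible.
\end{theorem}
\begin{proof}
Suppose that $\varphi$ has all four properties.
Let $O_3=\{a,b,c\}$.
All reports in this proof are $3$-regular, and we name them by their first three objects; for instance, $acb$ stands for $a\succ c\succ b\succ o_4\succ\ldots\succ o_n$.
We need top access only at the three unanimous profiles with the reports $abc$, $acb$, and $cab$.
With the numbers from Lemma \ref{LEM:LAST} for $r=3$, define
\[
w^o(P_i,P_j)=\sum_{m\notin\{i,j\}}v_m^o(P_i,P_j)\ \geq\ 0 .
\]
In the arguments of $v$ and $w$, we write $i{:}\,abc$ to indicate that agent $i$ reports $abc$.

\begin{description}
\item[Step I.]
\emph{Suppose that all agents other than $i$ rank $o$ last within $O_3$, and let $S$ be the set of objects that $i$ ranks above $o$. Then}
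\begin{equation}
\label{EQ:W}
F_i(S;P_{-i})=\sum_{j\neq i}w^o(P_i,P_j).
\end{equation}
Agent $i$ holds no object of $O_3$ that it ranks below $o$; otherwise, another agent would hold $o$, and the two could trade.
So $\varphi_{i,o}=F_i(O_3)-F_i(S)$.
Adding the other agents' shares of $o$ from Lemma \ref{LEM:LAST}, we obtain
\[
1=F_i(O_3)-F_i(S)+\sum_{j\neq i}w^o(P_i,P_j)+C ,
\]
where $C$ collects the terms $v_m^o(P_A)$ with $m\neq i$ and $i\notin A$.
Neither $C$ nor $F_i(O_3)$ depends on $P_i$.
If $i$ ranks $o$ first, then $S$ is empty and all $w^o(P_i,P_j)$ vanish.
Hence $1=F_i(O_3)+C$, and (\ref{EQ:W}) follows.

\item[Step II.]
\emph{There are an agent $z$ and a map $f$ from $K=N\setminus\{z\}$ to itself, without fixed points, such that}
\begin{equation}
\label{EQ:B}
v^b_{f(\ell)}(z{:}\,abc,\ \ell{:}\,cab)>0\quad\text{for all }\ell\in K .
\end{equation}
Apply Lemma \ref{LEM:GRAPH} and Theorem \ref{THM:CONCENTRATION} to $Q=acb$ and $Q'=cab$, so that $c$ takes the role that $b$ has there.
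Top access excludes the first alternative of the theorem.
Thus, some agent $z$ receives $a$ or $c$ with certainty at every profile $\bm P^A$, and all edges of $\Gamma$ contain $z$.
For $\ell\neq z$, Lemma \ref{LEM:GRAPH} and top access now give $\pi(\ell,z)=\varphi_{\ell,a}(\bm U)>0$.

Starting from $\bm U$, let $\ell$ switch from $acb$ to $cab$.
By (\ref{EQ:PI}), the probability that $z$ receives $c$ falls by $\pi(\ell,z)$, so $F_z(\{a\})$ rises by the same amount.
Evaluate $F_z(\{a\})$ before and after the switch by (\ref{EQ:W}), with $i=z$, $P_z=abc$, and $o=b$.
This gives
\[
w^b(z{:}\,abc,\ \ell{:}\,cab)-w^b(z{:}\,abc,\ \ell{:}\,acb)=\pi(\ell,z)>0 .
\]
The first term is therefore positive, so (\ref{EQ:B}) holds for some agent $f(\ell)\notin\{z,\ell\}$.

\item[Step III.]
Put $P_k^*=acb$ for $k\in K$ and $P_z^*=abc$.
\emph{For every $k\in N$, there is a pair $E_k=\{j,m\}\subseteq N\setminus\{k\}$ such that}
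\begin{equation}
\label{EQ:C}
v^c_m(k{:}\,P_k^*,\ j{:}\,abc)>0 .
\end{equation}
Use (\ref{EQ:W}) with $i=k$, $P_k=P_k^*$, and $o=c$, where all other agents report $abc$.
The set $S$ is $\{a\}$ or $\{a,b\}$.
Both are upper sets of $abc$, so the left side is positive by top access.
Hence some term on the right side is positive.

\item[Step IV.]
\emph{For all $k\in N$ and all $\ell\in K\setminus\{k\}$,}
\begin{equation}
\label{EQ:MEET}
E_k\cap\{\ell,f(\ell)\}\neq\emptyset .
\end{equation}
Suppose not.
Let the agents in $E_k\cup\{z\}$ report $abc$, let $\ell$ report $cab$, and let everyone else report $acb$.
Then $k$ reports $P_k^*$, and $f(\ell)$ reports $acb$.
All terms in Lemma \ref{LEM:LAST} are nonnegative.
So by (\ref{EQ:C}), a member of $E_k$ holds $c$, and by (\ref{EQ:B}), agent $f(\ell)$ holds $b$.
The former prefers $b$ to $c$ and the latter prefers $c$ to $b$, so they can trade, a contradiction.

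\item[Step V.]
\emph{Condition (\ref{EQ:MEET}) cannot hold when $|K|\geq 5$.}
If $f$ is injective, then each agent belongs to $\{\ell,f(\ell)\}$ for at most two values of $\ell$.
The pair $E_z$ can then satisfy (\ref{EQ:MEET}) for at most four values of $\ell\in K$, which is too few.
So some $k\in K$ has two preimages $p$ and $q$.

Since $u\notin E_u$, condition (\ref{EQ:MEET}) forces every preimage of an agent $u$ to lie in $E_u$.
In particular, $E_k=\{p,q\}$.
Choose two distinct agents $s,t\in K\setminus\{k,p,q\}$.
By (\ref{EQ:MEET}), both $f(s)$ and $f(t)$ lie in $\{p,q\}$.
Up to interchanging $p$ and $q$, there are two cases:
\begin{enumerate}
\item $f(s)=f(t)=p$.
Then $E_p=\{s,t\}$, which does not meet $\{q,f(q)\}=\{q,k\}$.
This violates (\ref{EQ:MEET}).
\item $f(s)=p$ and $f(t)=q$.
Then $E_p$ contains $s$ and meets both $\{q,k\}$ and $\{t,q\}$, so $E_p=\{s,q\}$.
As $E_p$ also meets $\{k,f(k)\}$, we get $f(k)\in\{s,q\}$.
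In the same way, $E_q=\{t,p\}$ and $f(k)\in\{t,p\}$.
But these two sets are disjoint.
\end{enumerate}
\end{description}
Since $|K|=n-1\geq 5$, Steps IV and V contradict each other.
\end{proof}

Theorem \ref{THM:TOP} excludes multiplicative relaxations of the usual fairness axioms.
Fix any $\alpha>0$, which may depend on $n$, and consider the following requirements, imposed at all profiles for all agents $i,j$ and all upper sets $S$ of $P_i$:
\begin{itemize}
\item \emph{$\alpha$-symmetry}: $\varphi_{i,S}\geq\alpha\,\varphi_{j,S}$ whenever $P_i=P_j$;
\item \emph{$\alpha$-envy-freeness}: $\varphi_{i,S}\geq\alpha\,\varphi_{j,S}$;
\item \emph{$\alpha$-equal division lower bound}: $\varphi_{i,S}\geq\alpha\,|S|/n$.
\end{itemize}
Each of them implies top access.
For $n\geq 6$, each is therefore incompatible with upper invariance, lower invariance, and pairwise efficiency, and in particular with strategyproofness and ordinal efficiency.
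For these $n$, this extends the result of \citet{N2017} on the equal division lower bound from $\alpha=1$ to every $\alpha>0$.

\subsection{The Role of the Assumptions}

Random Serial Dictatorship is strategyproof, symmetric, and ex-post efficient, and it is ordinally efficient for $n\leq 3$ \citep{BM2001}.
So the bound $n\geq 4$ in Theorem \ref{THM:SUPPORT} is best possible, and ex-post efficiency cannot replace pairwise efficiency in our results.
We do not know whether Theorem \ref{THM:TOP} extends to $n=4$ and $n=5$.

Neither invariance axiom can be dropped, even under symmetry and ordinal efficiency.
The Probabilistic Serial mechanism is upper invariant, ordinally efficient, and symmetric \citep{BM2001,MS2021}.
For a lower invariant example, let $y^t(x)\in\mathbb{R}^N$ list each agent's probability under $x$ for its $t$th choice, and let $X_{n+1}$ be the set of all assignments.
For $t=n,\ldots,1$, let $X_t$ be the set of minimizers of $\sum_i y_i^t(x)^2$ on $X_{t+1}$.
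By strict convexity, $y^t$ is constant on the polytope $X_t$, so $X_1$ consists of one assignment $x$, which the mechanism selects.
The uniqueness of each $y^t$ gives symmetry.
Lower invariance holds because $y^t$ depends only on the objects that the agents rank in positions $t,\ldots,n$.
Finally, suppose that $x'$ dominates $x$, and let $t$ be the largest index with $y^t(x')\neq y^t(x)$.
Then $x'\in X_{t+1}$ and $y^t(x')\leq y^t(x)$ in every coordinate, which contradicts $x\in X_t$.
So the mechanism is also ordinally efficient.

\end{document}
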